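# Helly Numbers of Loss Functions and the Logarithmic Factor in Decision Theoretic PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the decision theoretic PAC model, with losses in $[0,M]$ forming a class of pseudo dimension $d$, the best general bound on sample size is $O\big(\frac{M}{\alpha^2\nu}(d\ln\frac M\nu+\ln\frac1\delta)\big)$. This bound is the same for every loss function. We ask which losses need the factor $\ln(M/\nu)$ when the learner may randomize and may return a hypothesis outside the given space. The answer is governed by the Helly number $k$ of the sublevel sets of the loss.

For every fixed $k$ the logarithm can be removed. In particular, for all monotone or unimodal losses on real decisions, $O\big(\frac{M}{\alpha^2\nu}(d+\ln\frac1\delta)\big)$ examples suffice, where $d$ may be taken to be the pseudo dimension of the hypothesis space. For $\alpha\le k^{-8}$, $\nu\le M/4$ and $\delta\le1/4$, the worst case sample complexity over losses of Helly number at most $k$ is, up to absolute constants,
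$$\frac{M}{\alpha^2\nu}\Big(d\min\Big\{k,\ln\frac M\nu\Big\}+\ln\frac1\delta\Big).$$
Conversely, if a loss with compact sublevel sets has infinite Helly number, the logarithm cannot be removed uniformly over its monotone rescalings. We do not consider computation time.

## 1 Introduction

Haussler [9] extended the PAC model to arbitrary actions and losses, and measured the distance from optimality with a relative metric $d_\nu$. He bounded the sample size by the pseudo dimension of the class of losses. He also showed that for a monotone loss this equals the pseudo dimension of the hypothesis space, so that the loss disappears from the bound. Two questions arise.

1. Does the loss also disappear from the true sample complexity? If not, which of its features matters?
2. What is the true sample complexity for monotone losses?

We show that the loss does matter, and that it matters through the number of actions needed to take a vote. Monotone losses are as easy in this respect as binary classification.

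### 1.1 The framework and the Helly number of a loss

A learning problem consists of instances $X$, outcomes $Y$, actions $A$, a loss $l:Y\times A\to[0,M]$, and a space $\mathcal H$ of functions from $X$ to $A$. Write $l_h(x,y)=l(y,h(x))$ and $l_{\mathcal H}=\{l_h:h\in\mathcal H\}$. For a distribution $P$ on $X\times Y$, let $\mathbf{er}(h)=\mathbf E(l_h)$ and $\mathbf{er}^*=\inf_{h\in\mathcal H}\mathbf{er}(h)$.

A learner receives independent examples and returns a function $\hat h:X\to A$. It *fails* if
$$\frac{\mathbf{er}(\hat h)-\mathbf{er}^*}{\nu+\mathbf{er}(\hat h)+\mathbf{er}^*}>\alpha .$$
The *sample complexity* $m(\alpha,\nu,\delta)$ is the least sample size at which some learner fails with probability at most $\delta$ under every $P$. This is the $L_{\alpha,\nu}$ criterion of [9], except that the learner may randomize and $\hat h$ need not lie in $\mathcal H$. The second freedom is needed for our upper bounds, even in binary classification [8].

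**Definition 1** *Let $k\ge2$. The loss $l$ has* Helly number *at most $k$ if there is a map $\phi:A^{k+1}\to A$ such that, for all actions $a_0,\dots,a_k$ and every outcome $y$, the loss $l(y,\phi(a_0,\dots,a_k))$ is at most the second largest term of the sequence $l(y,a_0),\dots,l(y,a_k)$.*

When the sublevel sets $\{a:l(y,a)\le r\}$ are compact, this says that a family of them has a common point whenever every $k$ of its members do (compare [4]). Here are three examples.

#### 1.1.1 Real decisions

Let $A\subset\Re$. Call $l$ *unimodal* if $l(y,b)\le\max\{l(y,a),l(y,c)\}$ whenever $a\le b\le c$. This includes the monotone losses of [9], the absolute, quadratic and quantile losses, and their truncations. The median of three numbers lies between any two of them. Hence $k=2$, with $\phi$ the median.

#### 1.1.2 Vector decisions

Let $A\subset\Re^n$ be convex, and suppose the sublevel sets are convex, as they are for the logistic and cross entropy losses. A Radon point of $n+2$ actions lies in the convex hull of any $n+1$ of them. Hence $k\le n+1$.

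#### 1.1.3 Finitely many outcomes

If $2\le|Y|<\infty$, every loss has $k\le|Y|$. Each outcome rules out at most one of $|Y|+1$ given actions, so one of these actions can serve as the value of $\phi$.

### 1.2 Summary and discussion of the results

Let $d$ bound the pseudo dimension of $l_{\mathcal H}$. Li, Long and Srinivasan [13] sharpened Haussler's bound to
$$m(\alpha,\nu,\delta)=O\Big(\frac{M}{\alpha^2\nu}\Big(d\ln\frac M\nu+\ln\frac1\delta\Big)\Big)\qquad(\nu\le M/2),\tag{1}$$
and proved that this order is optimal for uniform convergence.

In binary classification, other learners do better. Hanneke [7], following Simon [15], removed the logarithm in the noise-free case. After progress in [8] and [2], Mathiasen, Qian and Zhivotovskiy [14] removed it for arbitrary distributions, with a learner that need not be told $\alpha$ and $\nu$. Related results concern partial concepts [16] and, up to logarithms, multiclass classification [12]. These results do not directly handle a general monotone loss. A binary learner can be asked whether the action at $x$ should exceed $r$, but its answers for different $r$ need not describe any action.

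Helly numbers were connected with sample complexity by Bousquet, Hanneke, Moran and Zhivotovskiy [5], in the setting of noise-free proper learning of binary concepts. Their upper bound is polynomial in $k$, and their lower bounds are logarithmic in $k$. That paper and [14] are the closest earlier work.

We prove three results.

- Theorem 1 removes the logarithm in (1) for every loss of finite Helly number, with no assumption on $P$. Corollary 1 specializes this to unimodal losses and gives the optimal form of Theorem 7 of [9].
- Theorem 2 shows that, for small $\alpha$, the correct replacement for $\ln(M/\nu)$ is $\min\{k,\ln(M/\nu)\}$. The dependence on $k$ is linear, so a loss whose Helly number is only $\ln(M/\nu)$ can already be as hard as any loss.
- Theorem 3 gives a converse for each loss with compact sublevel sets, taken together with its monotone rescalings. This is a natural family to consider, because such rescalings never increase the pseudo dimension.

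Optimality always refers to the worst case over the stated family of losses. A particular loss, such as the quadratic loss, may permit faster learning for other reasons.

### 1.3 Overview of methods used

We first replace $\mathcal H$ by a finite list of hypotheses whose size does not depend on $\nu$. This step uses the overlapping samples of [7], adapted to Helly numbers in [5] and to noise in [2]. It also uses the device from [11] of running a learner on every possible behavior of the target on a sample.

Choosing from the list by a union bound would still cost a factor $\ln(1/\alpha)$. The main new step, Lemma 5, avoids this. Either some vote of $k+1$ members of the list beats the optimum by a margin that is easy to detect, or the relevant nearly optimal members have small packing numbers. The proof follows the conditional variance of a random hypothesis, as in [10]. Voters are drawn in batches of random size, and a harmonic distribution of these sizes gives the linear dependence on $k$.

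The matching lower bound hides a path in a binary tree, much as in the detection problem of [1].

### 1.4 Organization of the paper

Section 2 gives the basic facts about votes. Section 3 constructs the finite list, and section 4 proves the packing lemma. Upper bounds on sample complexity are in section 5 and lower bounds in section 6. Section 7 concludes. Two proofs by known techniques are in the appendix, section 8.

### 1.5 Notational conventions

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Throughout, $d\ge1$, $k\ge2$ and $0<\delta\le1/2$. We assume that $\phi$ and all selections are measurable and that all classes are permissible in the sense of [9]. In the lemmas and proofs we scale so that $M=1$.

The learner attaches to each example an independent number $r$, uniform on $[0,1)$. Let $Q$ be the distribution of $z=(x,y,r)$, and let $\widehat Q$ be the empirical distribution of the sample under discussion. The *error set* of $g:X\to A$ is
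$$E_g=\{(x,y,r):l(y,g(x))>r\}.$$
Thus $Q(E_g)=\mathbf{er}(g)$. The pseudo dimension $\mathbf{dim_P}(l_{\mathcal H})$ is the VC dimension of $\mathcal C=\{E_h:h\in\mathcal H\}$. In sections 2–5 this dimension is at most $d$, and $l$ has Helly number at most $k$.

We use two standard inequalities for samples of size $n$.

- (Chernoff) If $Q(W)\le\mu$, then $\widehat Q(W)\le2\mu$ with probability at least $1-e^{-\mu n/3}$.
- (Bernstein) If $f$ takes values in $\{-1,0,1\}$ and $\mathbf E|f|\le w$, then with probability at least $1-2e^{-u}$,
$$|\widehat{\mathbf E}(f)-\mathbf E(f)|\le\sqrt{2wu/n}+2u/n.\tag{2}$$

## 2 Learning by voting

We apply $\phi$ to hypotheses pointwise. By Definition 1, every point in the error set of $\phi(g_0,\dots,g_k)$ belongs to $E_{g_i}$ for at least two indices $i$.

**Definition 2** *The* vote set *of a list $g_1,\dots,g_N$ consists of the points that belong to $E_{g_i}$ for at least $N/k$ indices $i$.*

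The following is a form of the interpolation argument of Baker and Pixley [3].

**Lemma 1** *From any finite list of hypotheses, finitely many applications of $\phi$ produce a hypothesis whose error set is contained in the vote set of the list.*

Proof. The *type* of $z$ is $\{i:z\in E_{g_i}\}$. We show by induction on $|\mathcal T|$ that, for any collection $\mathcal T$ of types of size less than $N/k$, some hypothesis built with $\phi$ errs at no point whose type is in $\mathcal T$.

If $|\mathcal T|\le k$, some index $i$ lies in none of these types, and we take $g_i$. Otherwise choose distinct $T_0,\dots,T_k\in\mathcal T$, and apply $\phi$ to the hypotheses obtained for the collections $\mathcal T\setminus\{T_j\}$. At a point whose type is in $\mathcal T$, at most one of these errs. □

The next two lemmas are proved in the appendix. The first gives uniform convergence inside a region of small measure. The second gives a learner that is accurate to within a factor depending on $k$.

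**Lemma 2** *Let $\mathcal D$ be a family of VC dimension at most $d$, let $W$ be a fixed set with $Q(W)\le\mu$, and let $0<\eta\le\mu/2$. For a sample of size $n\ge\frac C\eta(d\ln\frac\mu\eta+\ln\frac1\delta)$, with probability at least $1-\delta$,*
$$Q(E\cap W)\le2\widehat Q(E\cap W)+\eta\quad\text{for all }E\in\mathcal D.$$

**Lemma 3** *Let $0<\lambda\le2$. There is a procedure that takes a nonempty $\mathcal H'\subset\mathcal H$ and at most $\frac{Ck}\lambda(d\ln k+\ln\frac1\delta)$ examples, and returns a finite list of members of $\mathcal H'$. If some member of $\mathcal H'$ has error at most $\lambda$, then with probability at least $1-\delta$ the vote set of the list has measure at most $20k^2\lambda$.*

## 3 Reduction to a finite hypothesis space

A family of sets of measure $\lambda$ and VC dimension one can have $1/\lambda$ disjoint members. It then has no cover at scale $\alpha\lambda$ of size independent of $\lambda$. However, a learner only needs to approximate an error set from one side, since making fewer errors does no harm. Put
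$$D=d\ln\frac k\alpha+\ln\frac1\delta .$$

**Lemma 4** *Let $0<\lambda\le2$ and $0<\alpha\le1/2$. From at most $Ck^3D/(\alpha\lambda)$ examples one can construct a set $\mathcal G$ of hypotheses with $\ln|\mathcal G|\le CkD$ and the following property. For each fixed $h^*\in\mathcal H$ with $\mathbf{er}(h^*)\le\lambda$, with probability at least $1-\delta$ some $g^*\in\mathcal G$ satisfies*
$$Q(E_{g^*}\setminus E_{h^*})\le\alpha\lambda .$$

Proof. Let $\eta=\alpha\lambda/k^2$, $\mu=20k^3\lambda$, $n=\lceil CD/\eta\rceil$ and $\delta'=\delta/(3k+3)$. Starting with the empty sequence, we grow sequences of hypotheses in rounds $i=0,\dots,k$. Each round uses a fresh sample of size $n$ and a second fresh sample for Lemma 3. All sequences share these two samples.

To extend $(g_0,\dots,g_{i-1})$, let $W_i=\bigcup_{j<i}E_{g_j}$. Take the first $\lceil2\mu n\rceil$ points of the first sample that lie in $W_i$, or all of them if there are fewer. Partition $\mathcal H$ according to which of these points lie in $E_h$. On each class, run Lemma 3 with parameters $\lambda,\delta'$, and apply Lemma 1 to the resulting list. This gives one extension $g_i$ for each class. Finally, let $\mathcal G$ consist of the hypotheses $\phi(g_0,\dots,g_k)$ over all completed sequences.

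The number of examples is as stated. By Sauer's lemma, the number of extensions of a sequence is at most
$$\big(e\lceil2\mu n\rceil/d\big)^d\le\big(Ck^5D/(\alpha d)\big)^d\le e^{CD}.$$
This gives the bound on $|\mathcal G|$.

Now follow the sequence that always uses the class of $h^*$. Suppose its earlier terms have error at most $20k^2\lambda$, so that $Q(W_i)\le\mu$. Each of the following fails with probability at most $\delta'$:

- at most $2\mu n$ points of the first sample lie in $W_i$;
- the conclusion of Lemma 2 holds for $\mathcal C$ and the region $W_i\setminus E_{h^*}$;
- the procedure of Lemma 3 succeeds, so that $\mathbf{er}(g_i)\le20k^2\lambda$.

The first two imply that every $h$ in the class of $h^*$ has $Q((E_h\cap W_i)\setminus E_{h^*})\le\eta$. Applying Markov's inequality to the vote set, we get $Q((E_{g_i}\cap W_i)\setminus E_{h^*})\le k\eta$.

With probability at least $1-\delta$ this holds in every round. Each error of $g^*=\phi(g_0,\dots,g_k)$ lies in $E_{g_i}\cap W_i$ for some $1\le i\le k$. Hence $Q(E_{g^*}\setminus E_{h^*})\le k^2\eta=\alpha\lambda$. □

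## 4 Packing numbers of families that voting cannot improve

A family of sets is *$w$-separated* if $Q(B\triangle B')>w$ for all distinct members $B,B'$. We use Pollard's packing bound in the form of [9, Theorem 5]. Under any probability measure, and for $0<\epsilon\le1$, an $\epsilon$-separated subfamily of $\mathcal C$ has size at most
$$2\Big(\frac{2e}\epsilon\ln\frac{2e}\epsilon\Big)^d\le\Big(\frac{2e}\epsilon\Big)^{2d}.\tag{3}$$
For sets of measure at most $\mu$ we would like a bound that depends only on $\mu/w$. We obtain one whenever voting cannot make the sets appreciably smaller.

**Lemma 5** *Let $\mathcal B$ be a finite family of sets of measure at most $\mu$, and let $\gamma>0$. Assume the following.*

1. *For all $B_0,\dots,B_k\in\mathcal B$, not necessarily distinct, the set of points that lie in $B_i$ for at least two indices $i$ has measure at least $Q(B_0)-\gamma$.*
2. *For every union $R$ of at most $k$ members of $\mathcal B$, and every $B\in\mathcal B$, some $E\in\mathcal C$ satisfies $Q((B\triangle E)\cap R)\le\gamma$.*

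*If $120k^2\gamma\le w\le\mu$, then the size $N$ of any $w$-separated subfamily of $\mathcal B$ satisfies*
$$\ln N\le Cdk\ln^2(2\mu/w).$$

Proof. Let $\eta=w/(120k^2)$, so that $\eta\ge\gamma$. A union $R$ as in assumption 2 has measure at most $k\mu$. By (3), applied to $Q$ conditioned on $R$, the family $\{E\cap R:E\in\mathcal C\}$ has an $\eta$-cover with at most $K=(2ek\mu/\eta)^{2d}$ members. (This is trivial if $Q(R)\le\eta$.) Assumption 2 therefore gives a partition of $\mathcal B$ into at most $K$ classes such that two sets in the same class differ inside $R$ on measure at most $4\eta$. Fix such a partition for each $R$.

*A process that narrows down a random set.* Let $\mathcal K_0$ be the separated subfamily, and draw $B$ uniformly from it. At stage $s\ge1$, draw $B_{s,1},\dots,B_{s,k}$ independently and uniformly from $\mathcal K_{s-1}$, and let $R_s$ be their union. Let $\mathcal K_s$ consist of the members of $\mathcal K_{s-1}$ in the same class as $B$ in the partition for $R_s$. Given the history of draws and classes through stage $s$, the set $B$ is uniform on $\mathcal K_s$.

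Let $q_s(z)$ be the fraction of members of $\mathcal K_s$ that contain $z$. Define
$$v_s=\mathbf E\int q_s(1-q_s)\,dQ,\qquad \Delta_s=\mathbf E\int_{R_s}q_{s-1}(1-q_{s-1})\,dQ .$$
The integral of $q_s(1-q_s)$ over a region is half the expected measure on which two independent members of $\mathcal K_s$ differ in that region. Consequently
$$\int_{R_r}q_s(1-q_s)\,dQ\le2\eta\qquad(r\le s).\tag{4}$$
Given the earlier history and the draws of stage $s$, the mean of $q_s(z)$ is $q_{s-1}(z)$. Concavity of $q(1-q)$, together with (4), gives
$$v_s\le v_{s-1},\qquad \Delta_s\le v_{s-1}-v_s+2\eta.\tag{5}$$

*Choosing the voters.* Independently of this process, draw independent integers $b_1,b_2,\dots\in\{1,\dots,k\}$ with $\mathbf{Pr}(b_s\ge i)=1/i$ for $1\le i\le k$. Select the first $b_1$ sets of stage 1, then the first $b_2$ sets of stage 2, and so on. Stop as soon as $k$ sets have been selected, and let $\tau\le k$ be the last stage used.

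Since $b_1+\dots+b_\tau\le2k$ and $\mathbf E(b_1)\ge\ln k$, Wald's identity gives $\mathbf E(\tau)\le2k/\ln k$. Thus, for $t=\lceil8k/\ln k\rceil$,
$$\mathbf{Pr}(\tau\le t)\ge3/4.\tag{6}$$
Consider the $k+1$ sets consisting of $B$ and the selected sets, and let $V$ be the set of points in at least two of them. Assumption 1 says that
$$Q(B\setminus V)\le Q(V\setminus B)+\gamma.\tag{7}$$

*What the vote gains.* The set $B\setminus V$ contains $B\setminus(R_1\cup\dots\cup R_\tau)$. Given $\tau=s$ and the history through stage $s$, the expected measure of the latter set is the integral of $q_s$ outside $R_1\cup\dots\cup R_s$. Using $q_s\ge q_s(1-q_s)$, inequality (4), and the independence of $\tau$ from the process, we obtain
$$\mathbf E\,Q(B\setminus V)\ge\mathbf E(v_\tau)-2k\eta.\tag{8}$$

*What the vote loses.* A point of $V\setminus B$ lies in two selected sets. If these come from stages $r<s$, the point lies in $(B_{s,i}\setminus B)\cap R_r$ for a selected set $B_{s,i}$. That intersection has measure at most $4\eta$, because $B_{s,i}$ and $B$ both belong to $\mathcal K_r$. Such points contribute at most $4k^2\eta$ in total.

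For two sets from the same stage $s$, condition on the history through stage $s-1$ and write $q=q_{s-1}(z)$. We sum over the index $i$ of the second set that contains $z$. The probability that $z\notin B$ and that $z$ lies in at least two of $B_{s,1},\dots,B_{s,b_s}$ is
$$(1-q)\sum_{i=2}^k\frac{i-1}{i}\,q^2(1-q)^{i-2}\le q(1-q)\big(1-(1-q)^k\big).$$
The last factor is the probability that $z\in R_s$, so the expected measure of these points is at most $\Delta_s$. The event $\tau\ge s$ is independent of $b_s$ and of the process. Hence, by (5),
$$\mathbf E\,Q(V\setminus B)\le4k^2\eta+\sum_s\mathbf{Pr}(\tau\ge s)\Delta_s\le4k^2\eta+v_0-\mathbf E(v_\tau)+2k\eta.\tag{9}$$

*Counting.* Inequalities (7)–(9) give $2\mathbf E(v_\tau)\le v_0+7k^2\eta$. Since $v_s$ is nonincreasing, (6) gives $v_t\le\frac23v_0+5k^2\eta$. The same argument applies to the process started from any $\mathcal K_s$. As $v_0\le\mu$, it follows that
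$$v_{jt}\le(2/3)^j\mu+15k^2\eta\le w/4\qquad\text{for }j=\lceil3\ln(8\mu/w)\rceil .$$
Separation implies $v_s\ge\frac w2\,\mathbf E(1-1/|\mathcal K_s|)$. Therefore $\mathbf E(1/|\mathcal K_{jt}|)\ge1/2$. On the other hand, splitting into at most $K$ classes multiplies $\mathbf E(1/|\mathcal K_s|)$ by at most $K$. Hence $N\le2K^{jt}$.

Finally, $j\le C\ln(2\mu/w)$, $t\le Ck/\ln k$, and $\ln K\le Cd\ln k\cdot\ln(2\mu/w)$. The result follows. □

## 5 Upper bounds on sample complexity

**Theorem 1** *Suppose that $l$ takes values in $[0,M]$ and has Helly number at most $k$, and that $\mathbf{dim_P}(l_{\mathcal H})\le d$. Then for $0<\alpha<1$, $0<\nu\le M$ and $0<\delta\le1/2$,*
$$m(\alpha,\nu,\delta)\le\frac{CM}{\alpha^2\nu}\Big(dk+\ln\frac1\delta+k^4\sqrt\alpha\,\Big(d+\ln\frac1\delta\Big)\Big).$$
*The learner's hypothesis is built from members of $\mathcal H$ by finitely many applications of $\phi$.*

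We first treat the case in which a bound $\lambda$ on the optimal error is given.

**Lemma 6** *Let $0<\lambda\le2$ and $0<\alpha\le1/2$. From at most*
$$\frac C\lambda\Big(\frac{dk+\ln(1/\delta)}{\alpha^2}+\frac{k^3D}{\alpha^{4/3}}\Big)\tag{10}$$
*examples one can construct two hypotheses with the following property. If $h^*\in\mathcal H$ has error $L\le\lambda$, then with probability at least $1-5\delta$ one of the two has error at most $L+2\alpha\lambda$.*

Proof. Put $\gamma=\alpha^{2/3}\lambda$, so that $\alpha\lambda\le\gamma\le\lambda$. Construct $\mathcal G$ by Lemma 4, and condition on an outcome in which it contains a suitable $g^*$. Let $\mathcal G^+$ consist of $\mathcal G$ and all $\phi(g_0,\dots,g_k)$ with $g_i\in\mathcal G$. Then $\ln|\mathcal G^+|\le Ck^2D$.

Draw two more samples, each of size $n$ given by (10) with a sufficiently large constant. Call $g\in\mathcal G$ *faithful* if, on the first of them, $\widehat Q(E_g\triangle E_h)\le6\gamma$ for some $h\in\mathcal H$. On the second, let $\hat g_1$ minimize empirical error over $\mathcal G^+$, and let $\hat g_2$ minimize it over the faithful members of $\mathcal G$. If there are none, choose $\hat g_2\in\mathcal G$ arbitrarily. We return $\hat g_1$ and $\hat g_2$.

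By (2) and a union bound, with probability at least $1-\delta$ the second sample satisfies
$$|\widehat Q(E_g)-\mathbf{er}(g)|\le\tfrac1{10}\alpha^{2/3}(\mathbf{er}(g)+\lambda)\quad\text{for all }g\in\mathcal G^+ .$$
In that event, for $g,g'\in\mathcal G^+$,
$$\mathbf{er}(g')\le2\lambda\ \text{ and }\ \widehat Q(E_g)\le\widehat Q(E_{g'})\quad\Longrightarrow\quad\mathbf{er}(g)\le\mathbf{er}(g')+\gamma.\tag{11}$$
If some member of $\mathcal G^+$ has error at most $L-\gamma$, then (11) gives $\mathbf{er}(\hat g_1)\le L$, and we are done.

Assume from now on that every member of $\mathcal G^+$ has error greater than $L-\gamma$. Since $Q(E_{g^*}\setminus E_{h^*})\le\gamma$, we then have $Q(E_{g^*}\triangle E_{h^*})\le3\gamma$. By Chernoff's inequality, $g^*$ is faithful with probability at least $1-\delta$.

Let $\mathcal B$ be the family of error sets of faithful hypotheses with error at most $L+2\gamma$. This family is determined before the second sample is drawn. It contains $E_{g^*}$, and by (11) it contains $E_{\hat g_2}$.

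We check the assumptions of Lemma 5, with $\mu=3\lambda$ and with $13\gamma$ in place of $\gamma$.

1. The set in assumption 1 contains the error set of a member of $\mathcal G^+$. Its measure therefore exceeds $L-\gamma\ge Q(B_0)-3\gamma$.
2. Apply Lemma 2 to the first sample, with $\eta=\gamma$ and confidence parameter $\delta/|\mathcal G|^{k+1}$. Do this for each family $\{E_g\triangle E_h:h\in\mathcal H\}$ with $g\in\mathcal G$, and each region $R$ that is a union of at most $k$ error sets from $\mathcal G$ of measure at most $3\lambda$ each. These families have VC dimension at most $d$, and $n\ge Ck^2D/\gamma$ examples suffice. With probability at least $1-\delta$, each faithful $g$ thus has an $h\in\mathcal H$ with $Q((E_g\triangle E_h)\cap R)\le13\gamma$ for all these $R$.

We finish by chaining. Put $w_j=6\lambda2^{-j}$. Let $J$ be the largest $j\ge1$ with $w_j\ge1560k^2\gamma$, or $J=0$ if there is none. Then $w_J\le Ck^2\gamma$ and $J\le\log_2(1/\alpha)$.

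Let $\mathcal B_0=\{E_{g^*}\}$ and $\mathcal B_{J+1}=\mathcal B$. For $1\le j\le J$, let $\mathcal B_j$ be a maximal $w_j$-separated subfamily of $\mathcal B$. By Lemma 5, $\ln|\mathcal B_j|\le Cdkj^2$. For $0\le j\le J$, assign to each member of $\mathcal B_{j+1}$ a parent in $\mathcal B_j$ within distance $w_j$.

On the second sample, apply (2) to the difference between the indicators of each set and its parent, with
$$u_j=\ln|\mathcal B_{j+1}|+j+\ln(4/\delta).$$
All these estimates hold with probability at least $1-\delta$. We add them along the chain from $E_{\hat g_2}$ to $E_{g^*}$ and use $\widehat Q(E_{\hat g_2})\le\widehat Q(E_{g^*})$. This gives
$$\mathbf{er}(\hat g_2)-\mathbf{er}(g^*)\le\sum_{j=0}^J\Big(\sqrt{\frac{2w_ju_j}n}+\frac{2u_j}n\Big).$$
For $j<J$ we have $u_j\le C(j+1)^2(dk+\ln\frac1\delta)$, and for all $j\le J$ we have $u_j\le CkD$. The sum is therefore at most
$$C\sqrt{\frac{\lambda(dk+\ln(1/\delta))}n}+C\sqrt{\frac{k^3\gamma D}n}+\frac{CkD\ln(1/\alpha)}n .$$
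By the choice of $n$, each term is at most $\alpha\lambda/3$. Since $\mathbf{er}(g^*)\le L+\alpha\lambda$, the result follows. □

Proof of Theorem 1. First suppose $\alpha\le1/2$. Let $\lambda_j=2^j\nu$ for $j=0,1,\dots$, stopping at the first value that is at least 1. Run Lemma 6 for each $\lambda_j$. The sample sizes form a geometric series. Their sum is within the stated bound, because $\ln(k/\alpha)\le6k\alpha^{-1/6}$.

Draw $C\ln(1/\delta)/(\alpha^2\nu)$ more examples. Apply (2) to the two candidates of index $j$, with $u=j+\ln(8/\delta)$. With probability at least $1-\delta$, every candidate $g$ of every index $j$ satisfies
$$|\widehat Q(E_g)-\mathbf{er}(g)|\le\alpha(\mathbf{er}(g)+\lambda_j).$$
Return the candidate $\hat h$ that minimizes $\widehat Q(E_g)+\alpha\lambda_j$.

Fix $h^*\in\mathcal H$ with error $L\le\mathbf{er}^*+\alpha\nu$, and let $\lambda$ be the least $\lambda_j\ge L$. Then $\lambda\le\nu+2L$. Only the run for this $\lambda$ needs to succeed, so with probability at least $1-6\delta$,
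$$(1-\alpha)\,\mathbf{er}(\hat h)\le(1+\alpha)(L+2\alpha\lambda)+2\alpha\lambda .$$
This implies $\mathbf{er}(\hat h)\le\mathbf{er}^*+24\alpha(\mathbf{er}^*+\nu)$. Replacing $\alpha$ by $\alpha/24$ and $\delta$ by $\delta/6$ completes the proof. □

**Corollary 1** *Suppose that $A\subset\Re$, that $l$ is unimodal with values in $[0,M]$, and that $1\le d=\mathbf{dim_P}(\mathcal H)<\infty$. Then for $0<\alpha<1$, $0<\nu\le M$ and $0<\delta\le1/2$,*
$$m(\alpha,\nu,\delta)\le\frac{CM}{\alpha^2\nu}\Big(d+\ln\frac1\delta\Big).$$
*The learner's hypothesis is an iterated pointwise median of members of $\mathcal H$.*

Proof. We have $k=2$, so it suffices to show that $\mathbf{dim_P}(l_{\mathcal H})<5d$. Suppose that $2^n$ error sets shatter $n=5d$ points $(x_i,y_i,r_i)$. On the finitely many hypotheses involved, unimodality makes the condition $l(y_i,h(x_i))\le r_i$ equivalent to $s_i<h(x_i)\le s_i'$ for suitable reals $s_i,s_i'$. Sauer's lemma for these $2n$ threshold tests gives $32^d=2^n\le(2en/d)^d=(10e)^d$, which is false. □

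## 6 Lower bounds on sample complexity

Our lower bounds use a single construction.

**Lemma 7** *Let $l$ be $\{0,1\}$-valued, and let $Y_0$ be a set of $n$ outcomes. Regard each action as the subset of $Y_0$ on which its loss is 1. Suppose that every action has at least $t$ elements, where $1\le t<n$, and let $\Pi$ be a finite set of actions with exactly $t$ elements. Say that $a$* matches *$p\in\Pi$ if $|a|<2t$ and $|a\cap p|>t/2$. Suppose that no action matches more than a fraction $\rho\le1/2$ of $\Pi$.*

*Let $\mathcal H$ consist of all maps from $\{0,1,\dots,d\}$ to $\Pi$ with a fixed value at $0$. Then for $\alpha\le1/64$, $\nu\le t/(2n)$ and $\delta\le1/4$,*
$$m(\alpha,\nu,\delta)\ge\frac{c\,d\ln(1/\rho)}{\alpha^2\nu}.$$

Proof. Put $\epsilon=32\alpha$. For $p=(p_1,\dots,p_d)\in\Pi^d$, $1\le x\le d$ and $y\in Y_0$, let
$$P_p(x,y)=\frac\nu{dt}\big(1-\epsilon\,\mathbf 1[y\in p_x]\big).$$
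Put the remaining mass on one fixed example with instance $0$ on which the members of $\mathcal H$ have loss 0. Define $P_0$ in the same way with $\epsilon=0$. The remaining mass under $P_0$ is at least $1/2$. Bounding the Kullback-Leibler divergence by the $\chi^2$ divergence gives $I(P_p\|P_0)\le3\epsilon^2\nu$.

Under $P_p$ we have $\mathbf{er}^*=(1-\epsilon)\nu$, and every function $h$ satisfies
$$\mathbf{er}(h)-\mathbf{er}^*\ge\frac\nu{dt}\sum_{x=1}^d\Big(|h(x)|-t+\epsilon\big(t-|h(x)\cap p_x|\big)\Big).$$
Each summand is nonnegative, and it is at least $\epsilon t/2$ unless $h(x)$ matches $p_x$. If there are at most $3d/4$ matches, the excess error is at least $4\alpha\nu$, and the learner fails.

Draw $p$ uniformly from $\Pi^d$. When the $m$ examples come from $P_p$, a successful learner obtains more than $3d/4$ matches with probability at least $3/4$. Let $\rho'$ be the probability of this event when the examples come from $P_0$ instead, so that $\hat h$ is independent of $p$. Write $\mathrm{kl}$ for the divergence between Bernoulli distributions. The inequalities of Markov and Chernoff give $\rho'\le2/3$ and $\rho'\le e^{-d\,\mathrm{kl}(3/4,\rho)}$.

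There is a constant $c_0>0$ with $\mathrm{kl}(3/4,s)\ge c_0\ln(1/s)$ for $0<s\le2/3$. The data processing inequality now yields
$$3m\epsilon^2\nu\ge\mathrm{kl}(3/4,\rho')\ge c_0^2\,d\ln(1/\rho).\qquad\square$$

**Theorem 2** *Let $m^*$ be the supremum of $m(\alpha,\nu,\delta)$ over all problems in which the loss takes values in $[0,M]$ and has Helly number at most $k$, and $\mathbf{dim_P}(l_{\mathcal H})\le d$. For $\alpha\le1/64$, $\nu\le M/4$ and $\delta\le1/4$,*
$$m^*\ge\frac{cM}{\alpha^2\nu}\Big(d\min\Big\{k,\ln\frac M\nu\Big\}+\ln\frac1\delta\Big).$$
*If also $\alpha\le k^{-8}$, the reverse inequality holds with $C$ in place of $c$.*

Proof. The reverse inequality follows from Theorem 1 and (1).

For the lower bound, first take binary classification, with $n=2$, $t=1$ and $\rho=1/2$. Lemma 7 gives $m\ge cd/(\alpha^2\nu)$. The same problem also admits the two distributions that the lemma constructs for $d=1$. Their divergence is at most $2\epsilon^2\nu$, and no hypothesis succeeds for both. Thus $2m\epsilon^2\nu\ge\mathrm{kl}(1-\delta,\delta)\ge c\ln(1/\delta)$. These are the classical bounds (see [6]). Since this loss is monotone, they also show that Corollary 1 is optimal.

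Now let $t=\min\{k-1,\lfloor\log_2(1/\nu)\rfloor\}$. If $t<24$, the bounds just proved suffice. Otherwise let the outcomes be the $n=2^{t+1}-2$ nodes, other than the root, of a complete binary tree of depth $t$. Let $\Pi$ be the set of paths from the root to a leaf, with the root omitted. A *cut* is a set of outcomes that meets every path. The actions are the sets of outcomes that meet every cut of size at most $t+1$, and $l(y,a)=\mathbf 1[y\in a]$. Every path is an action. We verify four properties.

*The Helly number is at most $t+1\le k$.* Given $t+2$ actions and a cut of size at most $t+1$, two of the actions contain the same node of the cut. So the nodes that lie in at least two of the actions form an action, which we take as the value of $\phi$.

*Every action has at least $t$ nodes.* Suppose $|a|<t$, and consider the component of the root in $a\cup\{\text{root}\}$. It has at most $t$ nodes and contains no leaf of the tree. The children of its nodes that lie outside it form a cut of size at most $t+1$, and $a$ misses this cut.

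*The pseudo dimension is at most $d$.* The paths shatter no pair of nodes, because either one node is an ancestor of the other or no path contains both. Thus each instance $1,\dots,d$ contributes at most one point to a shattered set, and instance $0$ contributes none.

*Matches are rare.* If $a$ matches $p$, then $p$ passes through a node of $a$ of depth greater than $t/2$, and $a$ has fewer than $2t$ nodes. So $a$ matches at most a fraction $2t\,2^{-t/2}\le2^{-t/4}$ of the paths.

Finally, $\nu\le2^{-t}\le t/(2n)$. Lemma 7 gives $m\ge c\,dt/(\alpha^2\nu)$. Taking the larger of this and the bound in terms of $\delta$ proves the theorem. □

The loss in the last proof was designed for the purpose. We now start from an arbitrary loss. A *rescaling* of $l$ is a loss $l'(y,a)=\psi_y(l(y,a))$, where each $\psi_y$ is a nondecreasing function into $[0,M]$.

**Theorem 3** *Let $A$ be a Hausdorff space, and let $l$ be a loss whose sublevel sets are compact.*

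1. *If $l$ has finite Helly number $k$, then every rescaling $l'$ and every $\mathcal H$ with $\mathbf{dim_P}(l'_{\mathcal H})\le d$ satisfy*
$$m(\alpha,\nu,\delta)\le\frac{Ck^4M}{\alpha^2\nu}\Big(d+\ln\frac1\delta\Big)$$
*in the range of Theorem 1.*
2. *Otherwise there are arbitrarily small $\nu$ such that, for every $d$, some rescaling $l'$ and some $\mathcal H$ with $\mathbf{dim_P}(l'_{\mathcal H})\le d$ satisfy*
$$m(\alpha,\nu,\delta)\ge\frac{cM}{\alpha^2\nu}\,d\ln\frac M\nu$$
*for all $\alpha\le1/64$ and $\delta\le1/4$.*

Proof. A map $\phi$ that works for $l$ works for every rescaling, so part 1 follows from Theorem 1.

For part 2, fix any $k$, and take actions $a_0,\dots,a_k$ for which no value of $\phi$ exists. Let $r_y$ be the second largest of their losses at $y$, and let $I_y=\{a:l(y,a)\le r_y\}$. These sets have empty intersection. Each omits at most one $a_i$, so any $k$ of them meet. By compactness there is a finite subfamily $I_{y_1},\dots,I_{y_n}$ that is minimal with empty intersection, and $n>k$.

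Set $l'(y_j,a)=\mathbf 1[a\notin I_{y_j}]$, and let $l'$ be zero on all other outcomes. Every action has loss 1 on some $y_j$. By minimality, for each $j$ some action has loss 1 on $y_j$ alone. Let $\Pi$ consist of one such action for each $j$. These actions shatter no pair of outcomes, so the hypothesis space of Lemma 7 has $\mathbf{dim_P}(l'_{\mathcal H})\le d$. Apply that lemma with $t=1$, $\rho=1/n$ and $\nu=1/(2n)$. As $k$ was arbitrary, $\nu$ can be made arbitrarily small. □

## 7 Conclusion

The pseudo dimension of the loss class determines the worst case rate of uniform convergence, but the rate of learning also depends on how actions can be combined. For monotone and unimodal losses, medians are enough to reach the sample complexity of binary classification. In general, for small $\alpha$, the price per dimension is the smaller of the Helly number and $\ln(M/\nu)$.

Several questions remain. When $k$ grows and $\alpha$ is fixed, our upper and lower bounds differ by a power of $k$. Theorem 3 concerns a loss together with its rescalings, and a single loss of infinite Helly number may be easier than some of these. A scale-sensitive Helly number might describe that case. Finally, our learner enumerates exponentially many hypotheses, and we do not know whether a small number of empirical minimizations would suffice.

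## 8 Appendix

### 8.1 Proof of Lemma 2

We use Theorem 2 of [9] with $\alpha=1/3$ and $\nu=2\eta$. It bounds the probability of failure by $4Te^{-\eta n/72}$, where $T$ is the expected number of subsets of $2n$ random points that are cut out by the sets $E\cap W$. Only the points in $W$ matter. By Sauer's lemma,
$$T\le\sum_{i=0}^d\binom{2n}i\mu^i\le(2en\mu/d)^d .$$
Since $\ln(ex)\le x$, we have $\ln T\le d\ln(288\mu/\eta)+\eta n/144$. The probability of failure is thus at most $\delta$ for the stated $n$. □

### 8.2 Proof of Lemma 3

The procedure is recursive, following [7] and [5]. If $20k^2\lambda\ge1$, return any one member of $\mathcal H'$.

Otherwise draw $2k$ samples, each of size $\lceil\frac C\lambda(d\ln k+\ln\frac1\delta)\rceil$. Let $\mathcal H_i$ consist of the $h\in\mathcal H'$ with $\widehat Q(E_h)\le2\lambda$ on every sample other than the $i$th. If there are none, let $\mathcal H_i=\mathcal H'$. Run the procedure on each $\mathcal H_i$ with parameters $2\lambda$ and $\delta/(6k)$, using the same further examples for all $2k$ calls. Return the concatenation of the resulting lists, which have equal length.

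Up to a constant factor, the number of examples is at most
$$\sum_{j\ge0}\frac{k}{2^j\lambda}\Big(d\ln k+\ln\frac1\delta+j\ln(6k)\Big),$$
which is within the stated bound.

Let $h^*\in\mathcal H'$ have error at most $\lambda$, and let $W_i$ be the vote set of the $i$th list. Note that $W_i$ is independent of the $i$th sample. For each $i$, each of the following events has probability at most $\delta/(6k)$:

- $\widehat Q(E_{h^*})>2\lambda$ on the $i$th sample (by Chernoff's inequality);
- $h^*\in\mathcal H_i$ but $Q(W_i)>40k^2\lambda$ (by induction);
- $Q(W_i)\le40k^2\lambda$ but the conclusion of Lemma 2 fails on the $i$th sample for $\mathcal C$, $W_i$ and $\eta=\lambda$.

Suppose that none of these occurs. Then every $h$ in a list $j\ne i$ has $Q(E_h\cap W_i)\le5\lambda$.

Let $q_j(z)$ be the fraction of the $j$th list that errs at $z$. A point in the vote set of the concatenation has $\sum_jq_j(z)\ge2$. It therefore lies in some $W_i$, and it satisfies $\sum_{j\ne i}q_j(z)\ge1$. The measure of the vote set is at most
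$$\sum_i\sum_{j\ne i}\int_{W_i}q_j\,dQ\le(2k)^2\cdot5\lambda=20k^2\lambda.\qquad\square$$
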